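# Distributed Learning without Iteration: Optimal Private Risk Minimization from One Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In private model aggregation, each data owner trains locally, and one secure computation averages the models and adds noise. Averaging does not remove the bias of the local models, so known methods match centralized accuracy only when the number of parties is polynomial in the local data set size. We raise this limit from polynomial to exponential for identically distributed data and analytic losses, including logistic regression. Each party solves its training equation with random complex weights on its records. This makes the bias exponentially small and changes the sensitivity by only a constant factor. For logistic regression with regularization $\lambda$ and $n$ records in total, $O(\lambda^{-2}\log n)$ records per party then suffice, in any dimension, to reach the centralized minimax rate for $\epsilon$-differential privacy whenever $\epsilon\ge 1/(\lambda\sqrt n)$. For our class of losses, we prove that this local size is optimal among model aggregation methods. We also prove that Lipschitz continuity and smoothness alone are not enough.

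## 1 Introduction

Organizations that hold sensitive records often want a model trained on all of their data. Secure multi-party computation (MPC) hides the records during training, and differential privacy limits what the model discloses afterwards. Training entirely inside an MPC is expensive, because the circuit grows with the number of records. The cheapest alternative is *model aggregation*: each party submits one vector, and the MPC reveals a noisy average.

Pathak et al. [17] introduced this approach, building on the output perturbation method of Chaudhuri et al. [5]. Jayaraman et al. [11] reduced the noise by a factor of $m$, the number of parties. For a $G$-Lipschitz, $L$-smooth loss in dimension $d$, with $n$ records of which the smallest party holds $n_{(1)}$, their Theorem 3.3 states a true excess risk of

$$\widetilde O\left(\frac{G^2}{\lambda n}+\frac{G^2(\lambda+L)}{\lambda^2n_{(1)}^2}\Big(m^2+\frac{d^2}{m^2\epsilon^2}+\frac d\epsilon\Big)\right).\tag{1}$$

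With $s$ records per party, this is of order $1/n$ only if $m=O(s^{1/3})$. They consider the loss of accuracy for large $m$ inherent to model aggregation, and propose an iterative method for that case, at the cost of one MPC execution per iteration.

The obstacle is bias, and it is present even without privacy. Under higher-order smoothness, Zhang et al. [21] show that averaging tolerates $m=O(s)$ parties, and $m=O(s^2)$ after a subsampling correction. Bias corrections of any fixed order [12, 13] leave a bias polynomial in $1/s$. Multilevel estimators [3] are unbiased but occasionally need arbitrarily large samples, and determinantal averaging [6] treats quadratic problems. Salehkaleybar et al. [19] study general one-shot protocols for losses with Lipschitz gradients, and find that the benefit of more parties decays with the dimension. Private methods avoid the bias through interaction [15]. In the recent comparison of Auddy et al. [1], the one-round estimator is suboptimal, and the methods that allow any number of parties use logarithmically many rounds.

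In this paper we keep the protocol of [11], which is one sum of $d$-dimensional vectors and one noise vector. We change what each party computes locally.

### 1.1 Contributions

**Local Models with Exponentially Small Bias.** For analytic losses with condition number $\kappa$ (Assumption 3.1), we construct a local estimator with bias $O(\frac G\lambda e^{-cs/\kappa^2})$ and worst-case sensitivity $O(\frac{G}{\lambda s})$.

**Optimal Risk Bounds.** For linear prediction with $n_{(1)}\ge C\kappa^2\log n$ and $n\epsilon^2\ge\kappa^2$, we replace (1) by

$$O\left(\frac{G^2}{\lambda n}+\frac{G^2d^2}{\lambda n^2\epsilon^2}\right).$$

This is the minimax rate for a curator who holds all the data. Table 1 compares the number of parties allowed.

**Limits of Model Aggregation.** We show that order $\kappa^2\log m$ records per party are necessary. For losses that are only Lipschitz and smooth, every model aggregation method has worst-case risk $\Omega(G^2/(\lambda s\log m))$. An assumption beyond those of [11] is therefore unavoidable, even for (1) itself.

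Table 1: Number of parties for which one averaging step retains the $1/n$ statistical rate.

| Method | Parties $m$ | Private |
|---|---|---|
| Jayaraman et al. [11], as stated | $O(s^{1/3})$ | yes |
| Averaging [21] | $O(s)$ | no |
| Corrected averaging [21] | $O(s^2)$ | no |
| This work (Theorem 3.3) | $\exp(\Omega(s/\kappa^2))/s$ | yes |
| Limit for any such method (Theorem 4.1) | $\max\{\kappa^4,\exp(O(1+s/\kappa^2))\}$ | either |

Two earlier ideas are close to ours. Stefanski [20] and Novick and Stefanski [16] cancel Gaussian measurement error by adding imaginary Gaussian noise. The moment sequence $1,1,0,0,\dots$ of our weights appears as a formal symbol, the singleton umbra, in Di Nardo and Senato [8]. We realize this sequence by a bounded random variable and use it to cancel the sampling error of an unknown distribution. Our lower bounds use polynomial approximation, following work on functional estimation [14, 4].

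## 2 Background on Differential Privacy and Multi-Party Computation

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Hermitian inner product and norm on $\mathbb C^d$, and $\|u\|_H^2=\langle Hu,u\rangle$. The closed complex ball is $B(a,t)$, and $\|\cdot\|_F$ is the Frobenius norm of a tensor. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Differential Privacy

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal M(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in S]+\delta$ for all events $S$ and all $D,D'$ that differ in one record. When $\delta=0$ we call it $\epsilon$-differentially private.

**Lemma 2.1** ([5, 9]). *Suppose that replacing one record moves $q(D)\in\mathbb R^d$ by at most $\Delta$. If $\eta$ has density proportional to $e^{-\epsilon\|\eta\|/\Delta}$, written $\eta\sim\mathrm{Lap}(\Delta/\epsilon)$, then $q(D)+\eta$ is $\epsilon$-differentially private and $\mathbb E\|\eta\|^2=d(d+1)\Delta^2/\epsilon^2$. For $\epsilon<1$, Gaussian noise with covariance $2\log(2/\delta)\Delta^2\epsilon^{-2}I$ gives $(\epsilon,\delta)$-differential privacy.*

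### 2.2 Secure Multi-Party Computation

We use the semi-honest model of [11]. The MPC receives one vector from each party, samples the noise internally, and reveals only the noisy weighted sum. Data set sizes are public. Our privacy statement concerns this functionality, and it holds even if all other parties pool their inputs.

## 3 Multi-Party Machine Learning

Party $j$ holds a data set $D_j$ of $n_j$ records $z=(x,y)$. Let $n=\sum_jn_j$, let $n_{(1)}=\min_jn_j$, and let $D$ be the combined data. The empirical and true risks are

$$J_D(\theta)=\frac1n\sum_{z\in D}\ell(\theta,z)+\frac\lambda2\|\theta\|^2,\qquad \widetilde J(\theta)=\mathbb E_{z\sim P}\,\ell(\theta,z)+\frac\lambda2\|\theta\|^2.$$

Privacy holds for arbitrary records. The risk bounds assume that all records are drawn independently from $P$.

**Assumption 3.1.** The loss is convex in $\theta$, and there is a radius $0<R\le G/\lambda$ such that, for all $z$ and all $\theta\in\mathbb R^d$:

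- **(A1)** $\|\nabla^{k+1}\ell(\theta,z)\|_F\le G\,k!/R^k$ for every $k\ge0$.
- **(A2)** $\operatorname{Re}\nabla^2\ell(\theta+u,z)+\lambda I\succeq\frac12\big(\nabla^2\ell(\theta,z)+\lambda I\big)$ for every $u\in B(0,R/4)$.

We set $\kappa=G/(\lambda R)\ge1$ and $r=R/16$, and let $\Lambda$ be an upper bound on $\operatorname{tr}\nabla^2\ell$ at real points.

By (A1), the Taylor series of $\nabla\ell$ extend it holomorphically to $\|\operatorname{Im}\theta\|<R$, and (A2) refers to this extension. Condition (A2) follows from (A1) after shrinking $R$. Logistic regression with $\|x\|\le1$ and $\lambda\le1$ satisfies both conditions with $G=R=1$, so that $\kappa=1/\lambda$. Appendix B verifies these two facts.

### 3.1 Local Training with Complex Weights

Let $w=2e^{\sqrt{-1}\,\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb Ew=1$ and $\mathbb Ew^k=0$ for all $k\ge2$. Hence, for every $f$ holomorphic near the closed disc of radius 2,

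$$\mathbb Ef(w)=f(0)+f'(0).\tag{2}$$

A record weighted by $w$ therefore has a purely linear effect on the trained model, on average. The higher-order effects that cause bias vanish.

Complex weights can make the training equation ill-posed on atypical data, so we need a way to detect this. For a holomorphic vector field $\Psi$ and a real center $a$, define

$$|\Psi|_{a,t}=\sum_{k\ge0}\frac{t^k}{k!}\|\nabla^k\Psi(a)\|_F .$$

Expanding in Taylor series, and using (A1) for the last inequality, gives

$$\sup_{B(a,t)}\|\Psi\|\le|\Psi|_{a,t},\qquad |\Psi|_{a',t}\le|\Psi|_{a,\,t+\|a-a'\|},\qquad |\nabla\ell(\cdot,z)|_{a,8r}\le2G.\tag{3}$$

**Lemma 3.1.** *Let $J$ be the regularized risk of any distribution on records, with minimizer $a$ and Hessian $H=\nabla^2J(a)$. Suppose $|\Xi|_{a,2r}\le\lambda r/8$. Then $\Phi=\nabla J+\Xi$ has exactly one zero in $B(a,r)$, and this zero lies in $B(a,r/4)$. Moreover, for all $u,v\in B(a,r)$,*

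$$\operatorname{Re}\langle\Phi(u)-\Phi(v),u-v\rangle\ge\tfrac13\|u-v\|_H^2\ge\tfrac\lambda3\|u-v\|^2.\tag{4}$$

The proof is in Appendix A.1. A party with records $z_1,\dots,z_s$ and local objective $J_{\rm loc}$ proceeds as follows.

1. Compute the ordinary local model $\widehat\theta=\arg\min J_{\rm loc}$.
2. Draw $N\sim\mathrm{Poisson}(s/2)$ and independent copies $w_1,\dots,w_s$ of $w$. Set
$$\Phi(\theta)=\frac2s\sum_{i\le\min(N,s)}w_i\nabla\ell(\theta,z_i)+\lambda\theta,\qquad \Xi=\Phi-\nabla J_{\rm loc}.$$
3. Call $t\in[0,4r]$ *feasible* if $|\Xi|_{\widehat\theta,t}\le\lambda(4r-t)/16$. Let $t^*$ be the largest feasible value, or $0$ if there is none. Set $\chi=\min\{1,\max\{0,t^*/r-2\}\}$.
4. If $\chi=0$, output $A=\widehat\theta$. Otherwise let $\zeta$ be the zero of $\Phi$ in $B(\widehat\theta,r)$, and output $A=(1-\chi)\widehat\theta+\chi\operatorname{Re}\zeta$.

If $\chi>0$, then $2r$ is feasible. Lemma 3.1 then shows that $\zeta$ is well defined and that $\|\zeta-\widehat\theta\|\le r/4$.

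### 3.2 Model Aggregation with Output Perturbation

Let $A_j$ be the output of party $j$. The MPC reveals

$$\widehat\theta^{\rm priv}=\sum_{j=1}^m\frac{n_j}nA_j+\eta .$$

**Theorem 3.1.** *Under Assumption 3.1, $\widehat\theta^{\rm priv}$ is $\epsilon$-differentially private if*

$$\eta\sim\mathrm{Lap}\Big(\frac{130\,G}{\lambda n\epsilon}\Big).$$

*Proof.* Fix all local random choices, and replace one record of a party of size $s$. Primes denote quantities after the replacement. Put $b=G/(\lambda s)$. Strong convexity gives $\|\widehat\theta-\widehat\theta'\|\le2b$.

Each record has a coefficient of modulus at most $5/s$ in $\Xi$. Suppose $t$ is feasible and $t'=t-322b\ge0$. By (3),

$$|\Xi'|_{\widehat\theta',t'}\le|\Xi'|_{\widehat\theta,t}\le|\Xi|_{\widehat\theta,t}+\frac{20G}s\le\frac\lambda{16}(4r-t').$$

So $t'$ is feasible after the replacement. By symmetry, $t^*$ changes by at most $322b$, and $|\chi-\chi'|\le322b/r$.

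Suppose next that $\chi,\chi'>0$. If $2b\le3r/4$, then $\zeta'\in B(\widehat\theta,r)$, and (4) and (3) give

$$\tfrac\lambda3\|\zeta-\zeta'\|\le\|\Phi(\zeta')\|=\|\Phi(\zeta')-\Phi'(\zeta')\|\le16G/s .$$

If $2b>3r/4$, then $\|\zeta-\zeta'\|\le2b+r/2\le4b$. In both cases $\|\zeta-\zeta'\|\le48b$.

Assume without loss of generality that $\chi\ge\chi'$. Omitting terms with a zero coefficient,

$$A-A'=(1-\chi')(\widehat\theta-\widehat\theta')+\chi'\operatorname{Re}(\zeta-\zeta')+(\chi-\chi')(\operatorname{Re}\zeta-\widehat\theta).$$

Thus $\|A-A'\|\le48b+322b/4\le129b$. The party has weight $s/n$, so the aggregate moves by at most $129G/(\lambda n)$. Lemma 2.1 gives privacy for each value of the local randomness, and this randomness is independent of the data. $\square$

We next bound the excess empirical risk and the true excess risk. Expectations are over the data, the weights and the noise.

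**Theorem 3.2.** *Under Assumption 3.1, with the noise of Theorem 3.1,*

$$\mathbb E\big[J_D(\widehat\theta^{\rm priv})-\min_\theta J_D(\theta)\big]\le C\frac{G^2}\lambda\left(\frac1n+\frac{d(d+\Lambda/\lambda)}{n^2\epsilon^2}+e^{-cn_{(1)}/\kappa^2}\right).$$

**Theorem 3.3.** *Under the same conditions,*

$$\mathbb E\,\widetilde J(\widehat\theta^{\rm priv})-\min_\theta\widetilde J(\theta)\le C\frac{G^2}\lambda\left(\frac1n+\frac{d(d+\Lambda/\lambda)}{n^2\epsilon^2}+e^{-cn_{(1)}/\kappa^2}\right).$$

Appendices A.2 and A.3 prove both theorems. Since we may take $\Lambda\le dL$, the privacy term is never of larger order than its counterpart in (1). The other two terms of (1) that involve $n_{(1)}$ are replaced by one exponentially small term.

**Corollary 3.4.** *Let $\ell(\theta,x,y)=\phi_y(\theta^\top x)$ satisfy Assumption 3.1. Suppose $n_{(1)}\ge C\kappa^2\log n$, and either $n\epsilon^2\ge\kappa^2$ or $d\ge\kappa$. Then*

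$$\mathbb E\,\widetilde J(\widehat\theta^{\rm priv})-\min_\theta\widetilde J(\theta)\le C\frac{G^2}\lambda\left(\frac1n+\frac{d^2}{n^2\epsilon^2}\right).$$

*Proof.* The Hessian of the loss has rank at most one, so (A1) allows $\Lambda=G/R=\kappa\lambda$. Now use $d\kappa\le\max\{d^2,\kappa^2\}$ and $e^{-cn_{(1)}/\kappa^2}\le1/n$. $\square$

This rate is optimal even in the centralized setting, for $n\epsilon\ge d$. The loss $-G\theta^\top x$ satisfies Assumption 3.1, and minimizing its risk amounts to estimating a mean in the unit ball. Under $\epsilon$-differential privacy, that problem has minimax squared error $\Omega(1/n+\min\{1,d^2/(n\epsilon)^2\})$ [2].

Small parties can be left out, so it is enough that the parties above the size threshold hold half of the records. With the Gaussian noise of Lemma 2.1, the same proofs replace $d(d+\Lambda/\lambda)$ by $\log(2/\delta)(d+\Lambda/\lambda)$. Under our assumptions and size threshold, one MPC execution then achieves the true risk bound of the iterative method in [11, Theorem 3.7], without its squared logarithm.

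## 4 Limits of Model Aggregation

A *model aggregation method* outputs $\sum_jA_j+\eta$. Here $A_j$ is any integrable function of $D_j$ and of private or shared randomness, and $\eta$ is integrable noise independent of the data. We do not require the method to be private.

**Theorem 4.1.** *Let $d=1$, and let each of $m\ge2$ parties hold $s$ records.*

*(a) For all $G,\lambda>0$ there is a convex, $G$-Lipschitz, $\lambda$-smooth loss with the following property. If $s\ge\log_2m$, every model aggregation method has expected true excess risk at least $cG^2/(\lambda s\log m)$ for some $P$.*

*(b) For all $G,\lambda,R$ with $\kappa\ge6$ there is a loss satisfying Assumption 3.1 with the following property. If $s\le c\kappa^2\log m$, every model aggregation method has expected true excess risk at least $cG^2/(\lambda\kappa^2m^{1/4})$ for some $P$.*

The proof is in Appendix A.4. For $m\ge\kappa^4$, the bound in (b) exceeds $G^2/(\lambda n)$ by a factor $\Omega(m^{1/4})$. In the same range, $s\ge C\kappa^2\log m$ with a large enough constant implies the size condition of Corollary 3.4. The threshold is therefore $s=\Theta(\kappa^2\log m)$.

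Part (a), with $s=m^3$ and $m$ large, shows that (1) cannot hold for all Lipschitz smooth losses. The gap is in the proof of Theorem A.3 of [11], which bounds the gradient of an average of $n_l$ losses by $G/n_l$, where only $G$ is justified.

## 5 Conclusions

For analytic losses, one secure aggregation can match centralized private learning even when there are exponentially many parties. The local sample size that we require is optimal for model aggregation over this class. Our risk bounds hold in expectation and need identically distributed records. The lower bounds do not cover protocols that process the aggregate nonlinearly. Our constants are large, and we have not evaluated the method experimentally.

## A Proofs of the Main Theorems

### A.1 Proof of Lemma 3.1

The matrix $\nabla^2J$ is complex symmetric, so its Hermitian part equals its real part. By (A2), this is at least $H/2$ on $B(a,r)$. Since $kr^{k-1}\le(2r)^{k-1}$, the Jacobian of $\Xi$ has operator norm at most $|\Xi|_{a,2r}/(2r)\le\lambda/16$ on that ball. As $H\succeq\lambda I$, the Hermitian part of the Jacobian of $\Phi$ is at least $H/3$. Integrating along a segment gives (4), and hence uniqueness.

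In the same way, using $\nabla J(a)=0$ and $\|\Xi\|\le\lambda r/8$ on the ball,

$$\operatorname{Re}\langle\Phi(u),u-a\rangle\ge\frac\lambda2\|u-a\|\Big(\|u-a\|-\frac r4\Big).$$

This is positive on the boundary of $B(a,r)$, so Brouwer's theorem gives a zero. The same inequality places the zero in $B(a,r/4)$. $\square$

### A.2 Bias and Variance of a Local Model

Let $\widetilde\theta=\arg\min\widetilde J$ and $H=\nabla^2\widetilde J(\widetilde\theta)$. We use three standard facts.

- **(F1)** A martingale $S_k$ in a Hilbert space, with $S_0=0$ and increments of norm at most $b$, satisfies $\mathbb P[\max_{k\le s}\|S_k\|\ge x]\le2e^{-x^2/(2sb^2)}$ [18, Theorem 3.5].
- **(F2)** A Poisson process $N_t$ of rate $\mu$ satisfies $\mathbb P[\sup_{t\le1}|N_t-\mu t|\ge x]\le2e^{-x^2/(4\mu)}$ for $0\le x\le\mu$. This is the Chernoff bound combined with Doob's inequality.
- **(F3)** The integral of a bounded predictable function against a compensated Poisson random measure of finite intensity has mean zero. Its second moment is the expected integral of the squared norm of the function against the intensity [10, Section II.3].

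**Lemma A.1.** *Let $A$ be the output of a party with $s$ independent records from $P$. On an extension of the party's probability space, there is a random vector $Y\in\mathbb R^d$ such that*

$$\mathbb EY=0,\qquad\|Y\|\le\frac r4,\qquad\mathbb E\|Y\|_H^2\le\frac{288\,G^2}{\lambda s},\qquad\mathbb P[A\ne\widetilde\theta+Y]\le6e^{-s/(2^{27}\kappa^2)}.$$

*Proof.* Put $\mu=s/2$ and $\beta=\lambda r/32=G/(512\kappa)$. If $s<12G/\beta$, the probability bound exceeds 1 and $Y=0$ suffices. So assume $12G/s\le\beta$.

*Step 1: the solution map.* Let $\mathcal B$ be the separable Banach space of power series at $\widetilde\theta$ with finite norm $|\cdot|=|\cdot|_{\widetilde\theta,4r}$. For $|M|<4\beta=\lambda r/8$, Lemma 3.1 gives a unique zero $Z(M)$ of $\nabla\widetilde J+M$ in $B(\widetilde\theta,r)$. It satisfies $\|Z(M)-\widetilde\theta\|\le r/4$, and $Z(0)=\widetilde\theta$.

The Jacobian at this zero is invertible, because its Hermitian part is positive definite. So $Z$ is holomorphic, by the implicit function theorem. Applying (4) to two such zeros gives

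$$\|Z(M)-Z(M')\|_H\le3|M-M'|/\sqrt\lambda.\tag{5}$$

*Step 2: a path from the population to the sample.* Write $g_z=\nabla\ell(\cdot,z)$ and $\bar g=\mathbb Eg_z$. Both have norm at most $2G$ in $\mathcal B$. Extend $(w_i,z_i)$ to an infinite independent sequence. Realize $N$ as $N_1$, where $N_t$ is an independent Poisson process of rate $\mu$. Define

$$M_t=\frac1\mu\sum_{i\le N_t}w_ig_{z_i}-t\bar g,\qquad\tau=\min\big\{1,\ \inf\{t:|M_t|\ge\beta\}\big\}.$$

If $N\le s$, then $\nabla\widetilde J+M_1$ is the party's field $\Phi$.

*Step 3: the solution has no drift.* For $t\le\tau$ we have $|M_{t-}|\le\beta$. For complex $|v|\le3$ we have $|vg_z/\mu|\le12G/s\le\beta$. Hence

$$\Gamma_t(v,z)=Z(M_{t-}+vg_z/\mu)-Z(M_{t-})$$

is holomorphic in $|v|<3$ and vanishes at $v=0$. Write $Z'$ for the Fréchet derivative of $Z$. By (2) and linearity,

$$\mu\,\mathbb E_{w,z}\Gamma_t(w,z)=\mathbb E_z\,Z'(M_{t-})[g_z]=Z'(M_{t-})[\bar g].$$

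Between jumps, $Z(M_t)$ has time derivative $-Z'(M_t)[\bar g]$. Denoting the jump times by $T_i$, we obtain

$$Z(M_\tau)-\widetilde\theta=\sum_{T_i\le\tau}\Gamma_{T_i}(w_i,z_i)-\int_0^\tau\mu\,\mathbb E_{w,z}\Gamma_t(w,z)\,dt .$$

The right side is the compensated Poisson integral of the predictable function $\mathbf 1\{t\le\tau\}\Gamma_t$. By (5), $\|\Gamma_t(w,z)\|_H\le24G/(s\sqrt\lambda)$.

Set $Y=\operatorname{Re}Z(M_\tau)-\widetilde\theta$. Then $\|Y\|\le r/4$, and (F3) gives

$$\mathbb EY=0,\qquad\mathbb E\|Y\|_H^2\le\mu\cdot\frac{576\,G^2}{\lambda s^2}=\frac{288\,G^2}{\lambda s}.$$

*Step 4: concentration.* Consider the Hilbert norm

$$\|\Psi\|_{\mathcal H}^2=\sum_{k\ge0}(8r)^{2k}\big\|\nabla^k\Psi(\widetilde\theta)/k!\big\|_F^2 .$$

Cauchy–Schwarz gives $|\Psi|\le\sqrt{4/3}\,\|\Psi\|_{\mathcal H}$, and (A1) gives $\|g_z\|_{\mathcal H}\le\sqrt{4/3}\,G$. Let $S_k=\sum_{i\le k}(w_ig_{z_i}-\bar g)$. By (F1),

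$$\mathbb P\big[\max_{k\le s}|S_k|\ge x\big]\le2e^{-x^2/(32sG^2)}.$$

The same bound holds with every $w_i$ replaced by 1. Let $E=\nabla J_{\rm loc}-\nabla\widetilde J$. Together with (F2), this shows that the three inequalities

$$\max_{k\le s}|S_k|<\frac{\mu\beta}2,\qquad\sup_{t\le1}|N_t-\mu t|<\frac{\mu\beta}{4G},\qquad|E|\le\beta$$

all hold except with probability $6e^{-s\beta^2/(512G^2)}=6e^{-s/(2^{27}\kappa^2)}$.

*Step 5: on this event, $A=\widetilde\theta+Y$.* The second inequality gives $N\le s$. Since $M_t=S_{N_t}/\mu+(N_t/\mu-t)\bar g$, we have $|M_t|<\beta$ for all $t\le1$. So $\tau=1$.

Strong convexity gives $\|\widehat\theta-\widetilde\theta\|\le\|E(\widetilde\theta)\|/\lambda\le r/32$. Since $\Xi=M_1-E$, (3) yields

$$|\Xi|_{\widehat\theta,3r}\le|\Xi|\le2\beta=\lambda r/16 .$$

So $3r$ is feasible and $\chi=1$. Finally, $\zeta$ is a zero of $\nabla\widetilde J+M_1$ within distance $r/4+r/32$ of $\widetilde\theta$. Uniqueness gives $\zeta=Z(M_1)$, and so $A=\operatorname{Re}\zeta=\widetilde\theta+Y$. $\square$

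### A.3 Proofs of Theorems 3.2 and 3.3

Let $F$ be either $\widetilde J$ or $J_D$. Apply Lemma A.1 independently to each party, and write $A_j=\widetilde\theta+Y_j+e_j$. Put $u=2\sum_j(n_j/n)Y_j$. The $Y_j$ are independent and centered, so

$$\|u\|\le r/2,\qquad\lambda\,\mathbb E\|u\|^2\le\mathbb E\|u\|_H^2\le\frac{1152\,G^2}{\lambda n}.\tag{6}$$

*The noise.* The Laplacian of $F$ is at most $\lambda d+\Lambda$. So for each real $a$, the function $v\mapsto F(a+v)-(\lambda d+\Lambda)\|v\|^2/(2d)$ is superharmonic. Since $\eta$ is rotation invariant, the mean value inequality gives

$$\mathbb E_\eta F(a+\eta)-F(a)\le\frac{\lambda d+\Lambda}{2d}\,\mathbb E\|\eta\|^2\le C\frac{G^2d(d+\Lambda/\lambda)}{\lambda n^2\epsilon^2}.\tag{7}$$

*The exceptional events.* By convexity,

$$F\Big(\sum_j\frac{n_j}nA_j\Big)\le\frac12F(\widetilde\theta+u)+\frac12\sum_j\frac{n_j}nF(\widetilde\theta+2e_j).\tag{8}$$

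Every regularized minimizer has norm at most $G/\lambda$. It follows that $\|e_j\|\le2G/\lambda+r/2\le3G/\lambda$, and that $F(\widetilde\theta+v)-F(\widetilde\theta)\le2G\|v\|+\lambda\|v\|^2/2$ for all real $v$. Therefore

$$\mathbb E\big[F(\widetilde\theta+2e_j)-F(\widetilde\theta)\big]\le\frac{30G^2}\lambda\,\mathbb P[e_j\ne0]\le\frac{180G^2}\lambda e^{-cn_{(1)}/\kappa^2}.\tag{9}$$

*The main term.* For real $\|v\|\le r/2$, apply (A2) at $\widetilde\theta+v$ with displacement $-v$. This gives $\nabla^2F(\widetilde\theta+v)\preceq2\nabla^2F(\widetilde\theta)$. By Taylor's theorem,

$$F(\widetilde\theta+u)-F(\widetilde\theta)\le\nabla F(\widetilde\theta)^\top u+u^\top\nabla^2F(\widetilde\theta)u.\tag{10}$$

For $F=\widetilde J$, the right side equals $\|u\|_H^2$. Combining (6)–(10) proves Theorem 3.3.

For $F=J_D$, independence of the records and (A1) give

$$\mathbb E\|\nabla J_D(\widetilde\theta)\|^2\le\frac{G^2}n,\qquad\mathbb E\|\nabla^2J_D(\widetilde\theta)-H\|_F^2\le\frac{G^2}{R^2n}.$$

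Since $\|u\|\le R$, the right side of (10) is at most

$$\|u\|_H^2+\|u\|\big(\|\nabla J_D(\widetilde\theta)\|+R\|\nabla^2J_D(\widetilde\theta)-H\|_F\big).$$

By (6) and Cauchy–Schwarz, its expectation is at most $CG^2/(\lambda n)$. Also $J_D(\widetilde\theta)-\min J_D\le\|\nabla J_D(\widetilde\theta)\|^2/(2\lambda)$, whose expectation is at most $G^2/(2\lambda n)$. Together with (7)–(9), this proves Theorem 3.2. $\square$

### A.4 Proof of Theorem 4.1

We use two theorems of Bernstein [7], for a polynomial $p$ of degree at most $k$, where $k\ge1$:

$$\max_{[-1,1]}\big|p(u)-|u|\big|\ge\frac ck,\qquad|p(\sqrt{-1})|\le(1+\sqrt2)^k\max_{[-1,1]}|p|.\tag{11}$$

*Reduction to polynomial approximation.* Let the records be signs $z\in\{-1,1\}$ with mean $t$, and let $\widetilde\theta(t)$ be the population minimizer. Let $\mathcal E^2$ be the supremum over $t$ of the method's mean squared error for $\widetilde\theta(t)$. The supremum of its expected excess risk is at least $\lambda\mathcal E^2/2$, so we may assume $\mathcal E<\infty$.

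Averaging over the method's randomness does not increase $\mathcal E$. We may therefore write its output as

$$a_0+\sum_{j=1}^m\ \sum_{\emptyset\ne S\subseteq[s]}a_{j,S}\prod_{i\in S}z_i^{(j)}.$$

At $t=0$ the monomials are orthonormal, so $\sum a_{j,S}^2\le\mathcal E^2$. The mean of the output is a polynomial $\sum_lq_lt^l$ that is within $\mathcal E$ of $\widetilde\theta(t)$. For $l\ge1$, Cauchy–Schwarz gives

$$|q_l|\le\mathcal E\sqrt{m\tbinom sl}\le\mathcal E\sqrt m\,(es/l)^{l/2}.$$

Suppose that $k\ge1$, $b\le1$ and $\gamma\le1/2$ satisfy

$$esb^2\le\gamma^2k,\qquad\sqrt m\,\gamma^k\le1.\tag{12}$$

On $[-b,b]$, the terms of degree above $k$ sum to at most $\mathcal E\sqrt m\sum_{l>k}\gamma^l\le\mathcal E$. So some polynomial of degree at most $k$ is within $2\mathcal E$ of $\widetilde\theta(t)$ on $[-b,b]$.

*Part (a).* Define the loss by

$$\ell'(\theta,z)=-Gz/2+\min\{\lambda\max(\theta,0),G/2\}.$$

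It is convex, $G$-Lipschitz and $\lambda$-smooth, and $\widetilde\theta(t)=\frac G{8\lambda}(3t-|t|)$. The choices $k=\lceil\log_2m\rceil$, $\gamma=1/2$ and $b=\sqrt{k/(4es)}\le1$ satisfy (12). The first inequality in (11) gives

$$\mathcal E\ge\frac{cGb}{\lambda k}=\Omega\Big(\frac G{\lambda\sqrt{s\log m}}\Big).$$

*Part (b).* Let $g(u)=u/\sqrt{1+u^2}$. On the strip $|\operatorname{Im}u|\le1/2$,

$$\operatorname{Re}(1+u^2)\ge(\operatorname{Re}u)^2+3/4\ge|u|^2 .$$

So $g$ is holomorphic there, with $|g|\le1$ and $|g'|\le2$. For $|\operatorname{Im}v|<3/8$, the map $h\mapsto g(v+h)/8$ is a $1/4$-contraction of the disc $|h|\le1/8$. Its fixed point $h(v)$ is holomorphic, as a uniform limit of the iterates. Differentiating gives $h'=g'/(8-g')$, with $g'$ evaluated at $v+h(v)$. Thus $|h'|\le1/3$, and $h'>0$ on the real line.

Define the convex loss by

$$\ell'(\theta,z)=-Gz/2+3\lambda R\,h\big(\theta/(3R)\big).$$

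On $|\operatorname{Im}\theta|\le R$ we have $|\ell'|\le G$, so Cauchy's estimates give (A1). We also have $|\ell''|\le\lambda/3$, which gives (A2). Solving the optimality condition yields

$$\widetilde\theta(t)=3R\big(u-g(u)/8\big),\qquad u=\kappa t/6 .$$

Take $b=6/\kappa$, $k=\lceil\frac18\log_6m\rceil$ and $\gamma=6^{-4}$. These satisfy (12) when $s\le c\kappa^2\log m$. Hence some polynomial $p$ of degree at most $k$ is within $\xi=16\mathcal E/(3R)$ of $g$ on $[-1,1]$.

Suppose $\xi\le1$, and consider

$$Q(u)=(1+u^2)p(u)^2-u^2=(1+u^2)\big(p(u)^2-g(u)^2\big).$$

This polynomial has degree at most $2k+2$, is bounded by $6\xi$ on $[-1,1]$, and satisfies $Q(\sqrt{-1})=1$. The second inequality in (11) gives $\xi\ge6^{-k-2}\ge m^{-1/8}/216$. This bound also holds if $\xi>1$. So $\mathcal E\ge cRm^{-1/8}$, and the claim follows from $\lambda R^2=G^2/(\lambda\kappa^2)$. $\square$

## B Losses Satisfying the Assumption

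**Logistic regression.** Let $\ell=\phi(y\theta^\top x)$, where $\phi(t)=\log(1+e^{-t})$, $y=\pm1$ and $\|x\|\le1$. On $|\operatorname{Im}t|\le\pi/2$ we have $|\phi'(t)|=|1+e^t|^{-1}\le1$. Cauchy's estimates and $\|x^{\otimes(k+1)}\|_F\le1$ give (A1) with $G=R=1$.

On the same strip, $|(\log\phi'')'(t)|=|\tanh(t/2)|\le1$. For real $t$ and complex $|v|\le1/4$, it follows that

$$\operatorname{Re}\phi''(t+v)\ge(2-e^{1/4})\phi''(t)\ge\phi''(t)/2 .$$

This gives (A2).

**General analytic losses.** Suppose a convex loss satisfies (A1). Fix a real unit vector $v$, and let $f(\theta)=v^\top\nabla^2\ell(\theta,z)v$. For $\|u\|\le R/2$, summing the Taylor series gives

$$|f(\theta+u)-f(\theta)-\nabla f(\theta)^\top u|\le8G\|u\|^2/R^3 .$$

For $\|u\|\le R/4$, apply this to $u$ and to $2\operatorname{Re}u$, and use $f(\theta+2\operatorname{Re}u)\ge0$. The result is

$$\operatorname{Re}f(\theta+u)\ge f(\theta)/2-24G\|u\|^2/R^3 .$$

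The last term is at most $\lambda/2$ when $\|u\|\le R/(8\sqrt\kappa)$. So (A1) and (A2) both hold with $R$ replaced by $R/(2\sqrt\kappa)$.

## C Implementation of Local Training

All new computation is local, and the MPC circuit is one sum plus one noise vector. For a loss $\phi_y(\theta^\top x)$, write $\Xi=\sum_ic_i\nabla\ell(\cdot,z_i)$ and $a_{ik}=c_i\phi_{y_i}^{(k+1)}(\widehat\theta^\top x_i)$. Then

$$\|\nabla^k\Xi(\widehat\theta)\|_F^2=\sum_{i,l}a_{ik}\overline{a_{lk}}\,(x_i^\top x_l)^{k+1}.$$

Step 3 of Section 3.1 therefore needs only the Gram matrix, a geometrically convergent series and bisection. By (4), the field $\Phi$ is strongly monotone on $B(\widehat\theta,r)$, and it is Lipschitz there. So the projected iteration $\theta\leftarrow\Pi_{B(\widehat\theta,r)}(\theta-\alpha\Phi(\theta))$ converges linearly to $\zeta$ for a small step size $\alpha$. The constant 130 in Theorem 3.1 leaves room for a worst-case numerical error of $G/(2\lambda s)$ in each local output.
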